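\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Deleting One Column: A Short Proof of the Cost of\\ Unbiased Best-of-$N$ Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Removing selection bias from a Best-of-$N$ evaluation can increase its error. Given $K$ scores per candidate, Shah and Li proved that a policy selecting on $J$ scores has a distribution-free unbiased estimator exactly when $J<K$. For Gaussian scores and $J=K-1$, they showed that unbiasedness raises the minimax risk from order $\sigma^2/K$ to order $\sigma^2/\sqrt K$, the rate of their Holdout estimator. We give shorter proofs of both theorems in full. The upper and lower bounds of order $\sigma^2/\sqrt K$ follow from one deterministic inequality about deleting a score column. The proof needs no covariance between folds, no explicit minimum-variance estimator, and no limiting reduction to two candidates. The lower bound also holds when all means are equal, a case they left open. A short further argument shows that Holdout is asymptotically minimax among unbiased estimators for every fixed pool size, and recovers their two-candidate constant $1/(\pi\sqrt2)$.
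\end{abstract}

\section{Introduction}
A Best-of-$N$ policy scores $N$ candidates with a noisy judge and keeps the one with the highest average. That average, the plug-in estimate, overstates the winner's expected reward. The Holdout estimator of \citet{shah2026} removes the bias by selecting on all but one column of the score matrix and evaluating on the omitted column.

Shah and Li determine when unbiased evaluation is possible and how much accuracy it costs. With $K$ observed columns, the policy may select on at most $K-1$ scores. At that depth, under Gaussian noise, the best worst-case mean-squared error has order $\sigma^2/\sqrt K$ among unbiased estimators and order $\sigma^2/K$ among all estimators.

Their proof of the $\sigma^2/\sqrt K$ rate has two separate parts. The upper bound expresses the covariance of two folds through an $N\times N$ matrix of Gaussian integrals and estimates its Frobenius norm. The lower bound constructs the minimum-variance unbiased estimator for two candidates and computes its exact variance at a tie. It then reaches larger pools by sending the remaining means to $-\infty$ and extracting a weak limit in $L^2$.

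We obtain both bounds by subtracting Holdout from the plug-in estimator, whose own risk is only $O(\sigma^2/K)$. A column contributes to this difference only if deleting it changes the winner, and its contribution is nonnegative. A change requires two row totals to be about one score apart, which has probability $O(K^{-1/2})$. This gives the upper bound. When the two leading totals are that close, the difference has conditional mean of constant order. All unbiased estimators have the same conditional mean given the totals, so this gives the lower bound.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:holdout} derives the deletion inequality and proves the boundary $J<K$. Section~\ref{sec:cost} states the Gaussian results, and Section~\ref{sec:related} discusses earlier work. Appendix~\ref{app:cost} contains the whole proof of the risk theorem. Appendix~\ref{app:sharp} treats sharp constants and is not needed for that theorem.

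\section{Problem setup}
\label{sec:setup}
Fix integers $M\ge N\ge2$ and $K\ge2$, and condition throughout on a pool of $M$ candidates. The data form a matrix $R\in\mathbb R^{M\times K}$ whose row $m$ lists the scores of candidate $m$. An estimator is a measurable function of $R$.

\begin{assumption}[Score model]
\label{ass:model}
The entries of $R$ are independent and integrable. Those in row $m$ share a law with mean $\mu_m$, and this law may vary with $m$.
\end{assumption}

\begin{definition}[Policy value]
Let $S$ be a uniform $N$-element subset of the pool, independent of all scores. For $J\ge1$, the $J$-score policy draws $J$ new scores for each member of $S$ and picks the largest total, resolving ties uniformly at random. Its value $\Theta^{(J)}$ is the expectation of $\mu_m$ at the chosen candidate $m$.
\end{definition}

We write $T_m=\sum_kR_{m,k}$ for the row totals and $T=(T_1,\dots,T_M)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

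\section{Holdout and the plug-in estimator}
\label{sec:holdout}
Take two candidates with rows $(4,1,1)$ and $(1,2,2)$. The first has the larger total, and its row mean is $2$. It still wins if column 2 or column 3 is deleted. Deleting column 1 makes the second candidate win, so Holdout records $1$ in place of $4$ for that column and returns $1$. The whole difference between the estimates comes from the column that changes the winner.

In general, let $W$ maximize $T_m$ over $m\in S$, and let $W_k$ maximize $T_m-R_{m,k}$ over $m\in S$, with uniform tie-breaking. The plug-in and Holdout estimators are
\[
P=\frac1K\sum_{k=1}^K\E[R_{W,k}\mid R],
\qquad
H=\frac1K\sum_{k=1}^K\E[R_{W_k,k}\mid R].
\]
The conditional expectations average over subsets and ties only, so neither estimator uses the score laws. Note that $P=\E[\max_{m\in S}T_m/K\mid R]$ is a function of $T$.

\paragraph{The deletion inequality.}
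Put $G_k=R_{W,k}-R_{W_k,k}$, which vanishes when $W_k=W$. Then
\begin{equation}
\label{eq:difference}
P-H=\frac1K\sum_{k=1}^K\E[G_k\mid R].
\end{equation}
Since $W$ wins with column $k$ and $W_k$ wins without it,
\begin{equation}
\label{eq:deletion}
0\le T_W-T_{W_k}\le G_k.
\end{equation}

\subsection{The boundary for unbiased evaluation}
\begin{theorem}[Estimability; \citealp{shah2026}, Theorem 2]
\label{thm:boundary}
Some estimator is integrable with mean $\Theta^{(J)}$ under all laws allowed by Assumption~\ref{ass:model} if and only if $J<K$. When $J=K-1$, Holdout has this property.
\end{theorem}

\begin{proof}
Let $J<K$, and let $w$ be the winner in $S$ on a fixed set of $J$ columns. Any other column $k$ is independent of $w$, so the estimator $\E[R_{w,k}\mid R]$ has mean $\E\mu_w=\Theta^{(J)}$. Holdout is an average of such estimators with $J=K-1$.

Conversely, let candidate 1 score $1$ with probability $p\in(0,1)$ and $-J$ otherwise, and let all other candidates always score $0$. Since $N\ge2$, the policy picks candidate 1 exactly when it belongs to $S$ and all $J$ of its new scores equal $1$. Hence
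\[
\Theta^{(J)}=\frac NM\,p^J\bigl((J+1)p-J\bigr),
\]
a polynomial of degree $J+1$. The mean of any estimator is a linear combination of the terms $p^a(1-p)^{K-a}$, $0\le a\le K$, and so has degree at most $K$. Unbiasedness forces $J+1\le K$.
\end{proof}

Shah and Li also compare degrees, using two Bernoulli candidates. With one random candidate and the score $-J$, the target is explicit for every $M$ and $N$. Their treatment of ties and their embedding into larger pools are then unnecessary.

\section{The Gaussian cost of unbiasedness}
\label{sec:cost}
Now let $R_{m,k}\sim\mathcal N(\mu_m,\sigma^2)$ independently, with $\sigma>0$, and write $\Theta=\Theta^{(K-1)}$. The risk of an estimator $U$ is $L_K(U;\mu,\sigma)=\E_{\mu,\sigma}(U-\Theta)^2$. Let $\mathcal U_K(\sigma)$ be the class of estimators that are integrable with mean $\Theta$ for all $\mu\in\mathbb R^M$ at the given $\sigma$.

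\begin{theorem}[Gaussian risk; \citealp{shah2026}, Theorem 3]
\label{thm:cost}
For fixed $M\ge N\ge2$, the following hold as $K\to\infty$, with constants depending only on $M$ and $N$.
\begin{enumerate}
\item[(a)] \textbf{Unbiased estimators.}
\[
\inf_{U\in\mathcal U_K(\sigma)}\sup_\mu L_K(U;\mu,\sigma)
\asymp\sup_\mu L_K(H;\mu,\sigma)
\asymp\frac{\sigma^2}{\sqrt K}.
\]
\item[(b)] \textbf{All estimators.} $\inf_U\sup_\mu L_K(U;\mu,\sigma)\asymp\sigma^2/K$.
\item[(c)] \textbf{Unknown variance.} Suppose estimators may not use $\sigma$, and measure them by $\sup_{\mu,\sigma}L_K/\sigma^2$. The minimax order is $K^{-1/2}$ among those unbiased at every $(\mu,\sigma)$, and $H$ attains it. Among all estimators it is $K^{-1}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:cost} uses inequality~\eqref{eq:deletion} twice. For the upper bound, it shows that $G_1$ vanishes unless a difference of totals, whose density is $O(K^{-1/2})$, falls in a short interval. For the lower bound, it shows that $G_1$ is at least the winner's lead whenever deletion changes the winner.

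The proof gives the lower bound in (a) at every $\mu$ whose largest coordinate occurs at least twice. In particular, the minimum unbiased risk has order $\sigma^2/\sqrt K$ when all $M$ means are equal. Shah and Li leave this case open for $M>2$.

\subsection{Sharp constants}
The same comparison shows how little Holdout loses by not knowing the variance.

\begin{proposition}[Near-optimality of Holdout]
\label{prop:sharp}
For known $\sigma$, the estimator $U^*=\E[H\mid T]$ minimizes the risk over $\mathcal U_K(\sigma)$ at every $\mu$, and
\[
0\le L_K(H;\mu,\sigma)-L_K(U^*;\mu,\sigma)\le\frac{4N^2\sigma^2}{K^{3/2}}.
\]
Thus, for fixed $M\ge N\ge2$, the worst-case risk of $H$ is $1+O(1/K)$ times the unbiased minimax risk. For $M=N=2$, both are asymptotic to $\sigma^2/(\pi\sqrt{2K})$. The last two statements also hold for unknown variance, after division by $\sigma^2$.
\end{proposition}

The two-candidate constant is due to \citet[Proposition 1]{shah2026}; for larger pools they prove optimality up to a constant factor. The proof is in Appendix~\ref{app:sharp}.

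\section{Related work}
\label{sec:related}
The model, the Holdout estimator, and Theorems~\ref{thm:boundary} and~\ref{thm:cost} come from \citet{shah2026}. We keep their short arguments for the unbiasedness of splitting and for Theorem~\ref{thm:cost}(b), and reproduce them so that no result of theirs is assumed. They use the plug-in estimator as a biased competitor, and they apply completeness to two candidates. Here the plug-in estimator also drives the proof of (a), and completeness is applied once to the whole pool. Degree obstructions to unbiased estimation go back to \citet{halmos1946}. Conditioning on a complete sufficient statistic is the Rao--Blackwell and Lehmann--Scheff\'e method \citep{lehmann1998}.

Holdout is leave-one-out cross-validation of an empirical maximizer. The sign $G_k\ge0$ is the known fact that deleting a point cannot reduce an empirical risk minimizer's loss on that point \citep{kearns1999,mukherjee2006}. Controlling leave-one-out error by the chance that a deletion changes the output is the idea of algorithmic stability \citep{devroye1979,kearns1999}. \citet{rubinstein2010} study the loss of stability when several hypotheses are optimal.

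The exponent $1/2$ also has precedents. \citet{devroye1979} give an example in which leave-one-out has squared error of order $n^{-1/2}$ on $n$ observations. \citet{nachum2025} obtain order $\sqrt k/n$ for $k$-fold validation of the majority rule and trace it to nearly tied votes. \citet{du2026} analyze fold dependence when choosing among given options, and \citet{hasselt2013} compares cross-validation with the maximum sample average as estimators of the largest mean. These error bounds concern particular estimators, whereas Theorem~\ref{thm:cost} covers every unbiased one.

\section{Limitations and conclusion}
As in the original theorem, the risk bounds assume Gaussian scores with a common variance and fixed $M,N$. We have not optimized the constants in Appendix~\ref{app:cost}, and the lower one is smaller than that of Shah and Li. Rates for growing pools are not determined here. We do not revisit their exact finite-$K$ risk formulas, their Gaussian impossibility result for $J\ge K$, or their bounds for bounded and dependent scores.

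The cost of unbiasedness comes from near ties. With tied best means, the two leading totals are about one score apart with probability of order $K^{-1/2}$. On that event, every unbiased estimator must on average correct the plug-in estimate by an amount of order $\sigma$.

\begin{thebibliography}{99}
\bibitem[Devroye and Wagner(1979)]{devroye1979}
L.~Devroye and T.~J. Wagner.
Distribution-free inequalities for the deleted and holdout error estimates.
\emph{IEEE Transactions on Information Theory}, 25(2):202--207, 1979.

\bibitem[Du et~al.(2026)]{du2026}
H.~Du, Z.~Liu, X.~Li, and B.~Guo.
How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels.
arXiv:2612.42377, 2026.

\bibitem[Gebelein(1941)]{gebelein1941}
H.~Gebelein.
Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung.
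\emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21:364--379, 1941.

\bibitem[Halmos(1946)]{halmos1946}
P.~R. Halmos.
The theory of unbiased estimation.
\emph{Annals of Mathematical Statistics}, 17(1):34--43, 1946.

\bibitem[Kearns and Ron(1999)]{kearns1999}
M.~Kearns and D.~Ron.
Algorithmic stability and sanity-check bounds for leave-one-out cross-validation.
\emph{Neural Computation}, 11(6):1427--1453, 1999.

\bibitem[Lehmann and Casella(1998)]{lehmann1998}
E.~L. Lehmann and G.~Casella.
\emph{Theory of Point Estimation}. Springer, second edition, 1998.

\bibitem[Mukherjee et~al.(2006)]{mukherjee2006}
S.~Mukherjee, P.~Niyogi, T.~Poggio, and R.~Rifkin.
Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization.
\emph{Advances in Computational Mathematics}, 25:161--193, 2006.

\bibitem[Nachum et~al.(2025)]{nachum2025}
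I.~Nachum, R.~Urbanke, and T.~Weinberger.
The structure of cross-validation error: stability, covariance, and minimax limits.
arXiv:2511.03554, 2025. See also arXiv:2605.25859.

\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Rubinstein and Simma(2010)]{rubinstein2010}
B.~I.~P. Rubinstein and A.~Simma.
On the stability of empirical risk minimization in the presence of multiple risk minimizers.
arXiv:1002.2044, 2010.

\bibitem[Shah and Li(2026)]{shah2026}
S.~Shah and Y.~Li.
Holdout Best-of-$N$: unbiased evaluation and its cost.
arXiv:2610.08719, 2026.

\bibitem[van Hasselt(2013)]{hasselt2013}
H.~van Hasselt.
Estimating the maximum expected value: an analysis of (nested) cross validation and the maximum sample average.
arXiv:1302.7175, 2013.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:cost}}
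\label{app:cost}
Dividing the scores by $\sigma$ divides $H$, $P$, and $\Theta$ by $\sigma$, so we take $\sigma=1$. Part (c) will follow from (a) and (b): the upper bounds are attained by $H$ and $P$, which do not use $\sigma$; Holdout is unbiased at every $\sigma$; and the lower bounds already hold at $\sigma=1$. Write $\|X\|=(\E X^2)^{1/2}$.

\paragraph{The plug-in estimator.}
Let $m_*$ be the first member of $S$ with the largest true mean. Since
$|T_W/K-\mu_{m_*}|^2\le\sum_{m\in S}(T_m/K-\mu_m)^2$,
Jensen's inequality gives $\|P-\E\mu_{m_*}\|\le\sqrt{N/K}$. Next let $e_m$ be the mean of row $m$ without column 1, minus $\mu_m$. Then $0\le\mu_{m_*}-\mu_{W_1}\le e_{W_1}-e_{m_*}$, where $\E e_{m_*}=0$ and $e_{W_1}^2\le\sum_{m\in S}e_m^2$. Taking expectations gives $0\le\E\mu_{m_*}-\Theta\le\sqrt{N/(K-1)}$. Hence, for every $\mu$,
\begin{equation}
\label{eq:plugin}
\|P-\Theta\|\le\sqrt{8N/K}.
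\end{equation}
If all means equal $\theta$, then $\Theta=\theta$ and the data are $MK$ independent $\mathcal N(\theta,1)$ variables. The Bayes risk under a $\mathcal N(0,v)$ prior is $(v^{-1}+MK)^{-1}$. Letting $v\to\infty$ shows that every estimator has worst-case risk at least $1/(MK)$. This proves (b).

\paragraph{Totals and residuals.}
We use two textbook facts about normal samples. First, the residuals $Z_{m,k}=R_{m,k}-T_m/K$ are independent of $T$, and their joint law does not involve $\mu$. Second, $T$ is complete: a function of $T$ that is integrable with mean zero for all $\mu\in\mathbb R^M$ vanishes almost surely \citep[Section 1.6]{lehmann1998}.

For $m\ne n$, put $D_{mn}=T_m-T_n$ and $V_{mn}=\frac K{K-1}(Z_{m,1}-Z_{n,1})$. The difference in column 1 is a convex combination of these two variables:
\begin{equation}
\label{eq:convex}
R_{m,1}-R_{n,1}=\frac1K\,D_{mn}+\frac{K-1}K\,V_{mn}.
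\end{equation}
Here $D_{mn}$ is normal with variance $2K$, while $V_{mn}\sim\mathcal N(0,s^2)$ is independent of $T$, with $s^2=2K/(K-1)\in[2,4]$. Permuting the columns preserves both $T$ and the law of $R$, so the pairs $(G_k,T)$ all have the same law.

\paragraph{Upper bound.}
If $W=m$ and $W_1=n\ne m$, then \eqref{eq:deletion} gives $0\le D_{mn}\le G_1$, and \eqref{eq:convex} then forces $G_1\le V_{mn}$. Therefore
\[
G_1^2\le\sum_{m,n\in S,\ m\ne n}V_{mn}^2\,\mathbf 1\{0\le D_{mn}\le V_{mn}\}.
\]
Given $V_{mn}$, the variable $D_{mn}$ has density at most $(4\pi K)^{-1/2}$, whatever $\mu$ is. Also $\E(V_{mn})_+^3=s^3\sqrt{2/\pi}\le8\sqrt{2/\pi}$. By \eqref{eq:difference} and Jensen's inequality,
\begin{equation}
\label{eq:upper}
\|P-H\|^2\le\E G_1^2\le N(N-1)\,\frac{\E(V_{12})_+^3}{\sqrt{4\pi K}}\le\frac{2N^2}{\sqrt K}.
\end{equation}
Together with \eqref{eq:plugin}, this gives $\sup_\mu\|H-\Theta\|^2=O(N^2/\sqrt K)$.

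\paragraph{Lower bound.}
Let $U\in\mathcal U_K(1)$. The function $\E[U-H\mid T]$ is obtained by integrating out the residuals, so it does not depend on $\mu$. It has mean zero for all $\mu$ by Theorem~\ref{thm:boundary}, and hence vanishes by completeness. With \eqref{eq:difference}, this gives
\begin{equation}
\label{eq:forced}
\E[P-U\mid T]=\E[P-H\mid T]=\E[G_1\mid T]=:g(T).
\end{equation}

Take any $\mu$ with $\mu_1=\mu_2=\max_m\mu_m$, for instance $\mu=0$, and consider the near tie
\[
A=\{2\le D_{12}\le3\}\cap\{T_m\le(T_1+T_2)/2\text{ for all }m\ge3\}.
\]
These two events are independent, because $D_{12}$ is independent of $(T_1+T_2,T_3,\dots,T_M)$. The first has probability at least $e^{-9/8}/\sqrt{4\pi K}\ge1/(11\sqrt K)$. The second occurs whenever $T_1,T_2$ are the two largest totals. That has probability $\binom M2^{-1}$ at equal means, and lowering the other means can only increase it. Thus $\Pr(A)\ge1/\bigl(11\binom M2\sqrt K\bigr)$.

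On $A$, candidate 1 leads every other total by at least $1$. Suppose also that $\{1,2\}\subseteq S$ and $V_{12}>3$. Then $W=1$, and \eqref{eq:convex} gives $R_{1,1}-R_{2,1}>D_{12}$, so deleting column 1 puts candidate 2 ahead of candidate 1. Hence $W_1\ne1$, and \eqref{eq:deletion} gives $G_1\ge1$. The two added conditions are jointly independent of $T$ and hold with probability at least
\[
c=\frac{N(N-1)}{M(M-1)}\,\Phi(-3/\sqrt2).
\]
Since $G_1\ge0$ always, $g(T)\ge c$ on $A$. By \eqref{eq:forced}, conditional Jensen, and \eqref{eq:plugin},
\[
\|U-\Theta\|\ge\|P-U\|-\|P-\Theta\|\ge c\sqrt{\Pr(A)}-\sqrt{8N/K}.
\]
For all $K$ beyond a threshold depending only on $M,N$, the right side is at least a positive multiple of $K^{-1/4}$. Since $H\in\mathcal U_K(1)$, this and the upper bound prove (a). \qed

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
Keep $\sigma=1$ and the notation of Appendix~\ref{app:cost}. By \eqref{eq:forced}, every $U\in\mathcal U_K(1)$ satisfies $\E[U\mid T]=P-g(T)=U^*$. So $U^*$ is unbiased, and by conditional Jensen it has the least risk at every $\mu$.

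\paragraph{Excess risk of Holdout.}
We use the inequality of \citet{gebelein1941} in its vector form. If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $h(X)$ is square-integrable, then
\[
|\Cov(h(X),h(X'))|\le|\rho|\Var h(X).
\]
Indeed, the covariance equals $\sum_{j\ge1}\rho^j\|h_j(X)\|^2$, where $h_j$ is the degree-$j$ Hermite component of $h$ \citep[Section 11.2]{odonnell2014}.

Given $T$, each term $\E[G_k\mid R]$ in \eqref{eq:difference} is the same function of the residual column $Z_{\cdot,k}$. After standardization, two distinct residual columns have cross-covariance $-I/(K-1)$. Summing $K$ variances and $K(K-1)$ covariances gives
\[
\Var(H\mid T)=\Var(P-H\mid T)\le\frac2K\,\E[G_1^2\mid T].
\]
The excess risk of $H$ over $U^*$ is $\E\Var(H\mid T)$, which is at most $4N^2K^{-3/2}$ by \eqref{eq:upper}. Theorem~\ref{thm:cost}(a) now gives the ratio $1+O(1/K)$.

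\paragraph{Two candidates.}
Let $M=N=2$. When $D_{12}>0$, deleting column 1 changes the winner exactly when $V_{12}>D_{12}$, up to a null event. By \eqref{eq:convex} and symmetry, $g(T)=\psi_K(D_{12})$, where
\[
\psi_K(x)=\frac{|x|}K\,\Phi(-|x|/s)+\frac{K-1}K\,s\,\phi(x/s).
\]
We have $0\le\psi_K(x)\le s\,\phi(x/s)\le2\phi(x/2)$, and $\psi_K(x)\to e^{-x^2/4}/\sqrt\pi$ as $K\to\infty$. With $d=\mu_1-\mu_2$,
\[
\sqrt{4\pi K}\,\|g(T)\|^2=\int\psi_K(x)^2e^{-(x-Kd)^2/(4K)}\,dx\le\int\psi_K(x)^2\,dx.
\]
By dominated convergence, the right side and the value at $d=0$ both tend to $\pi^{-1}\int e^{-x^2/2}\,dx=\sqrt{2/\pi}$. Hence $\sup_\mu\|g(T)\|^2\sim1/(\pi\sqrt{2K})$. Finally, $U^*-\Theta=(P-\Theta)-g(T)$, and \eqref{eq:plugin} gives $\|P-\Theta\|=o(K^{-1/4})$ uniformly in $\mu$. So the worst-case risks of $U^*$ and $H$ are also asymptotic to $1/(\pi\sqrt{2K})$.

\paragraph{Unknown variance.}
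The normalized unbiased minimax risk lies between the worst-case risks of $U^*$ and $H$ at $\sigma=1$, so both conclusions carry over. \qed

\end{document}
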